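# Global Optimality of Explicit Personalization and Local Training in Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Explicit personalization and local training are applied together to nonconvex models, but their joint analysis assumes strong convexity. We study smooth nonconvex client losses with quadratic growth in high dimension, each rotated independently at random around its minimizer. We prove a variational lower bound on the global minimum of the personalized objective. Under a regularity condition, a local training algorithm reaches this bound at a linear rate $\rho$ whenever an explicit index $\rho$ is below 1, and so finds the global optimum. For separable losses, this rate is optimal among protocols with a bounded number of vector exchanges. Personalization improves the rate itself, and for Rastrigin losses we compute the personalization threshold at which $\rho$ crosses 1. The main tool is a sharp analogue of Gordon's escape theorem for Haar orthogonal matrices.

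## 1 Introduction

In Federated Learning (FL), $n$ clients hold private losses $f_1,\dots,f_n$ on $\mathbb R^d$ and exchange messages with a server. The classical goal is to minimize $\sum_i f_i$ in few communication rounds. *Local Training* (LT) saves rounds by letting the clients compute more between them.

*Personalization* gives each client its own model. In the FLIX formulation (Gasanov et al., 2022), client $i$ first computes $x_i^\star=\arg\min f_i$ and chooses $\alpha_i\in(0,1]$. The clients then solve

$$\min_{x\in\mathbb R^d}\ \tilde f(x):=\sum_{i=1}^n\tilde f_i(x),\qquad \tilde f_i(x):=f_i\big(\alpha_ix+(1-\alpha_i)x_i^\star\big).\tag{FLIX}$$

We omit the usual factor $1/n$. A smaller $\alpha_i$ means more personalization.

Yi, Condat and Richtárik (2023) combined the two techniques in Scafflix, which uses an individual stepsize at each client. For strongly convex losses with condition numbers at most $\kappa_{\max}$, it needs $O(\sqrt{\kappa_{\max}}\log(\Psi^0/\epsilon))$ rounds. The $\alpha_i$ enter only through the initial error $\Psi^0$. For nonconvex losses, their evidence is experimental. This leads to our question:

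> *Can explicit personalization and local training solve a nonconvex federated problem to global optimality, and how does the optimal number of rounds depend on personalization?*

Global nonconvex minimization takes exponentially many oracle calls in the worst case (Nemirovski and Yudin, 1983). We therefore randomize the relative orientation of the clients' losses, and leave their shapes and minimizers deterministic. In this model we prove the following.

- The global minimum of (FLIX) is at least a variational quantity $\mathcal P$ (Theorem 1).
- For regular problems, a local training algorithm, **Smoothflix**, comes within $O(\rho^{R-1})$ of the global minimum in $R$ rounds (Theorem 2).
- For separable losses, no protocol has a better rate, and none reaches $\mathcal P$ when $\rho>1$ (Theorem 3).
- Strong personalization gives $\rho=O(\alpha^2)$ (Corollary 1). For Rastrigin losses, the threshold $\rho=1$ has a closed form (Corollary 2).

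Global optimality rests on a comparison inequality for Haar matrices that holds for arbitrary compact sets (Theorem 4).

## 2 Related work

### 2.1 Local training

LT was popularized by FedAvg (McMahan et al., 2017). Scaffold (Karimireddy et al., 2020) corrects its drift, and Scaffnew (Mishchenko et al., 2022) attains the accelerated rate. That rate matches the worst-case lower bound of Arjevani and Shamir (2015).

Nonconvex analyses usually concern stationary points, as in Tovmasyan et al. (2026). Global guarantees typically use a Polyak–Łojasiewicz inequality or overparameterization (Huang et al., 2021). We assume neither.

### 2.2 Personalization

Hanzely et al. (2020) determined the communication complexity of penalty-based personalization for strongly convex losses. Hanzely, Zhao and Kolar (2023) treat a broad family of personalized objectives. The closest work on (FLIX) is that of Gasanov et al. (2022) and Yi et al. (2023). Like them, we take the $x_i^\star$ as given.

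### 2.3 High-dimensional random optimization

Our strategy is to match a comparison bound with an iterative algorithm. Vilucchio et al. (2025) used it for nonconvex generalized linear models with Gaussian data, where the inequalities of Gordon (1985, 1988) apply.

For Haar matrices, the sharp results we know concern convex cones (Amelunxen et al., 2014), random subspaces (Thrampoulidis and Hassibi, 2015), or high temperature (Fan and Wu, 2024). The general comparison of Tropp (2012) loses a constant factor for square matrices. We have not seen Theorem 4 elsewhere.

The algorithmic ingredients have precedents:

- Smoothflix is a form of expectation propagation (Opper and Winther, 2005), which Guo et al. (2023) applied to FL.
- Its analysis uses the conditioning method of Bolthausen (2014), as developed for orthogonal and vector approximate message passing (Ma and Ping, 2017; Rangan et al., 2019; Fletcher et al., 2018).
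- Its smoothing schedule resembles the first stage of Sellke (2024).
- The condition $\rho<1$ is of the type introduced by de Almeida and Thouless (1978). Fyodorov (2004) found a related transition for Gaussian landscapes.
- Theorem 3 is in the spirit of the optimality results for estimation of Celentano et al. (2020) and Dudeja et al. (2024).

## 3 Proposed algorithm Smoothflix and convergence analysis

Let $n\ge2$, and write $f_i(x)=\varphi_i\big(U_i^\top(x-x_i^\star)\big)$.

**Assumption 1 (Smoothness and quadratic growth).** Each $\varphi_i$ is $L_i$-smooth, with $\varphi_i(0)=0$ and $\varphi_i(y)\ge\frac{\mu_i}2\|y\|^2$ for some $\mu_i>0$. Moreover, $\|x_i^\star\|\le D$.

**Assumption 2 (Random orientation).** The $U_i$ are independent Haar orthogonal matrices. The $\varphi_i$ and $x_i^\star$ are deterministic.

Assumption 1 allows exponentially many local minima. Assumption 2 holds, conditionally on the $\varphi_i$, when the functions $f_i(x_i^\star+\cdot)$ are independent with rotation-invariant laws. An example is noiseless regression with standard Gaussian features and any loss of the residual.

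We let $d\to\infty$ with $n,\alpha_i,L_i,\mu_i,D$ fixed. The $\varphi_i$ and $x_i^\star$ may depend on $d$. We write $o(1)$ for a term that tends to zero in probability, and $C$ for a constant independent of $d$ and $R$. Let $G\sim\mathcal N(0,I_d/d)$ and $\ps_i(y):=\varphi_i(\alpha_iy)$, so that

$$\tilde f(x)=\sum_i\psi_i\big(U_i^\top(x-x_i^\star)\big).$$

Fix constants $\nu_i\ge0$ such that $\psi_i+\frac{\nu_i}2\|\cdot\|^2$ is convex. The choice $\nu_i=\alpha_i^2L_i$ always works.

### 3.1 A lower bound on the global minimum

Suppose that the shared model is a point $\bar x$ plus one update from each client. In the coordinates of client $i$, the offset $\bar x-x_i^\star$ and the other clients' updates look like isotropic noise. Client $i$ can adapt only its own update to this noise. This picture motivates the following definition.

**Definition 1.** A *policy* consists of $\bar x\in\mathbb R^d$ and square-integrable random vectors $W_1,\dots,W_n$, jointly distributed with $G$, such that $\mathbb E\langle G,W_i\rangle=0$. Set

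$$s_i=\mathbb E\|W_i\|^2,\qquad t_i=\|\bar x-x_i^\star\|^2+\sum_{j\ne i}s_j,\qquad Z_i=\sqrt{t_i}\,G,\qquad Y_i=Z_i+W_i.$$

The *cost* of the policy is $\sum_i\mathbb E\psi_i(Y_i)$. We denote by $\mathcal P$ the infimum of the cost.

The definition does not involve the $U_i$. Our first theorem says that even full knowledge of them cannot improve on it.

**Theorem 1 (global lower bound).** Under Assumptions 1 and 2,
$$\min_x\tilde f(x)\ge\mathcal P-o(1).$$

### 3.2 Reaching the bound by local training

For a policy with all $t_i>0$, define the effective curvatures

$$a_i=\frac{\mathbb E\langle G,\nabla\psi_i(Y_i)\rangle}{\sqrt{t_i}},\qquad a=\sum_ia_i,\qquad \omega_i=\sum_{j\ne i}a_j.$$

**Definition 2.** The problem is *regular* if there is $c_0>0$, independent of $d$, such that every policy of cost at most $\mathcal P+c_0$ satisfies $t_i\ge c_0$ and $\omega_i\ge\nu_i+c_0$ for all $i$.

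Thus the other clients must together supply more effective curvature than client $i$ lacks. Neither the $f_i$ nor $\tilde f$ need be convex. Section 4 verifies regularity for two families of problems.

For a policy as in Definition 2, the map
$$F_i(z):=(\nabla\psi_i+\omega_i\,\mathrm{Id})^{-1}(az)-z$$
is well defined and Lipschitz.

**Lemma 1.** Suppose that the problem is regular.

1. A policy of cost $\mathcal P+\eta$, with $\eta\le c_0$, satisfies $\mathbb E\|W_i-F_i(Z_i)\|^2\le C\eta$.
2. Every minimizing sequence has a subsequence whose parameters $\bar x,s_i,t_i,a_i$ converge to those of an optimal policy.
3. Every optimal policy satisfies $W_i=F_i(Z_i)$ and $\bar x=\frac1a\sum_ia_ix_i^\star$.

For an optimal policy, let $v_i=\frac1d\mathbb E\|\nabla F_i(Z_i)\|_{\mathrm F}^2$. Its *index* $\rho$ is the spectral radius of the $n\times n$ matrix

$$M_{ij}=v_i\,\mathbf 1\{i\ne j\}.$$

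If all $v_i$ equal $v$, then $\rho=(n-1)v$.

For $\lambda\in[0,t_i]$, write $Z_i=Z'+Z''$, where $Z'$ and $Z''$ are independent and distributed as $\sqrt{t_i-\lambda}\,G$ and $\sqrt\lambda\,G$. Define

$$\Theta_i(\lambda)=\mathbb E\big\|F_i(Z_i)-\mathbb E[F_i(Z_i)\mid Z']\big\|^2.$$

The Hermite expansion gives $\Theta_i(\lambda)=\sum_{k\ge1}c_k\big(1-(1-\lambda/t_i)^k\big)$, where $c_k\ge0$ and $\sum_kkc_k=t_iv_i$. Hence $\Theta_i$ is nondecreasing and concave, with $\Theta_i(0)=0$ and $\Theta_i'(0)=v_i$. The noise levels of the algorithm are

$$e_i^0=s_i,\qquad \lambda_i^r=\sum_{j\ne i}e_j^r,\qquad e_i^{r+1}=\Theta_i(\lambda_i^r).\tag{1}$$

> **Algorithm 1: Smoothflix for (FLIX)**
>
> **Input:** $\bar x$, $a$, stepsizes $\gamma_i=1/\omega_i$ and noise levels $\lambda_i^r$ of an optimal policy.
>
> Set $x^0=\bar x$ and $w_i^0=0$. For $r=0,\dots,R-1$:
>
> 1. Each client sets $z_i^r=x^r-x_i^\star-w_i^r$.
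> 2. It trains locally: $\hat x_i^r=\mathbb E_G\,\mathrm{prox}_{\gamma_i\tilde f_i}\big(x_i^\star+\gamma_ia\,(z_i^r+\sqrt{\lambda_i^r}\,G)\big)$.
> 3. It sends $w_i^{r+1}=w_i^r+\hat x_i^r-x^r$ to the server.
> 4. The server broadcasts $x^{r+1}=\bar x+\sum_iw_i^{r+1}$.

We now state the main result.

**Theorem 2 (linear convergence to the global optimum).** Suppose that Assumptions 1 and 2 hold and that the problem is regular. Run Smoothflix with an optimal policy of index $\rho$. Then, for every fixed $R\ge1$,

$$\tilde f(x^R)-\min_x\tilde f(x)\le C\rho^{R-1}+o(1).$$

If $\rho$ is bounded away from 1 from below, then also $\min\tilde f=\mathcal P+o(1)$.

The proximal problems in Step 2 are strongly convex, with condition numbers bounded in $d$. Their solutions have bounded variance in $G$, and all steps are Lipschitz. So, for any fixed accuracy, Step 2 needs a number of samples and local gradient steps that does not depend on $d$. Forming $\bar x$ takes one preliminary round.

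### 3.3 Optimality of the rate

We call the problem *separable* if the Gram matrix of the $x_i^\star$ is fixed and

$$\varphi_i(y)=\frac1d\sum_{k=1}^d\ell_i(\sqrt d\,y_k)$$

for fixed $C^2$ functions $\ell_i$. Choosing a uniformly random coordinate of $\sqrt d\,(G,W_i)$ turns a policy into a *scalar policy*, in which $G$ is replaced by $N\sim\mathcal N(0,1)$. The cost and parameters are unchanged. Conversely, a scalar policy can be applied to each coordinate independently. Hence $\mathcal P$ and the indices do not depend on $d>n$.

A *protocol* knows all the $\varphi_i$ and $x_i^\star$, and may be randomized. In each round, client $i$ computes at most $k$ adaptively chosen matrix–vector products with $U_i$ or $U_i^\top$. The results become public at the end of the round. All other computation is free, and the output $\hat x$ is any function of the public information.

This model allows unlimited local training. A client can convert the vectors it receives to its own coordinates, make any number of gradient, Hessian–vector or exact minimization calls there, and convert the results back.

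**Theorem 3 (matching lower bound).** Let the problem be separable and regular. Let $\theta>0$, $\theta\ne1$, be smaller than the index of every optimal policy. There is $c>0$ such that, for all fixed $R$ and $k$, every $R$-round protocol satisfies

$$\mathbb P\big(\tilde f(\hat x)\ge\mathcal P+c\min\{1,\theta\}^R\big)\to1.$$

Let $\rho_\star$ be the infimum of the indices of optimal policies. If $0<\rho_\star<1$, Theorems 2 and 3 determine the communication complexity of global optimization. Letting $d\to\infty$ and then $\epsilon\to0$, it is asymptotic to

$$\frac{\log(1/\epsilon)}{\log(1/\rho_\star)}.$$

If $\rho_\star>1$, every protocol stays a fixed amount above $\mathcal P$, however large $R$ and $k$ are.

### 3.4 The comparison inequality

**Theorem 4 (escape theorem for Haar matrices).** Let $U$ be Haar orthogonal, and let $g,h$ be independent uniform unit vectors in $\mathbb R^d$. For every $\theta<1$ there are $C_\theta<\infty$ and a sequence $\delta_d\to0$ with the following property. For every compact set $\mathcal S$ of pairs $(x,y)$ with $\|x\|=\|y\|$,

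$$\mathbb P\big(\exists(x,y)\in\mathcal S:\ y=Ux\big)\le C_\theta\,\mathbb P\big(\exists(x,y)\in\mathcal S:\ \langle x,g\rangle^2+\langle y,h\rangle^2\ge\theta\|x\|^2\big)+\delta_d.$$

The statement fails for every $\theta>1$. Indeed, let $\mathcal S$ be the product of the unit spheres of two subspaces of dimensions $pd$ and $qd$. The maximum of $\langle x,g\rangle^2+\langle y,h\rangle^2$ is $p+q+o(1)$, and the event on the left is certain when $p+q>1$.

## 4 The effect of personalization

In this section the problem is separable, Assumptions 1 and 2 hold, and $\alpha_i\equiv\alpha$.

**Corollary 1 (strong personalization).** Let each $\ell_i''$ be Lipschitz, and set $k_i=\ell_i''(0)$. Suppose that, for every $i$,

$$\sum_{j\ne i}k_j>-\inf\ell_i''\qquad\text{and}\qquad x_i^\star\ne\frac{\sum_jk_jx_j^\star}{\sum_jk_j}.$$

There is $\alpha_0>0$, independent of $d$, such that for $\alpha\le\alpha_0$ the problem is regular and every optimal policy has $\rho=O(\alpha^2)$ and $\rho<1$.

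So personalization improves the contraction factor of each round. The first condition holds for the Rastrigin loss $\ell(u)=u^2/2+A(1-\cos u)$, for all $A\ge0$ and $n\ge2$. For $A\ge5$, each $f_i$ has exponentially many local minima, some within distance $O(d^{-1/2})$ of $x_i^\star$.

With many clients, we can locate the end of the solvable range.

**Corollary 2 (explicit threshold).** Let $\ell_i(u)=u^2/2+2\sqrt n\,(1-\cos u)$. Let the $x_i^\star$ form a regular simplex centered at the origin, with $\|x_i^\star\|=D$. Fix $\tau\in\mathbb R$ and suppose that

$$\alpha^2D^2=\log n+\tau.$$

For all large $n$, the problem is regular. As $n\to\infty$, the index of every optimal policy tends to the unique root $\rho(\tau)\in(0,2)$ of

$$\tau=\log4-\rho-2\log\big(\sqrt{2/\rho}-1\big).\tag{2}$$

This root is continuous and increasing in $\tau$. It equals 1 at

$$\tau_c=\log\frac{4(3+2\sqrt2)}{e}\approx2.149.$$

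For $\tau<\tau_c$ and large $n$, Smoothflix therefore converges linearly to the global optimum. As $\tau\uparrow\tau_c$, the number of rounds that any protocol needs per digit of accuracy diverges. For $\tau>\tau_c$, no protocol reaches $\mathcal P$.

## 5 Conclusion

For randomly oriented clients, explicit personalization can bring a nonconvex problem into a regime where local training finds its global optimum. For separable losses, it does so at the optimal communication rate.

The results have three limitations. They take $d\to\infty$ with the number of rounds fixed. Smoothflix is tuned with $O(nR)$ scalars from an optimal policy, and we do not count the cost of finding them. Finally, we do not determine $\min\tilde f$ when $\rho_\star>1$. It may then exceed $\mathcal P$, so Theorem 3 does not prove that global optimization is impossible in that range.

## References

- D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
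- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- J. de Almeida, D. Thouless. Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A*, 1978.
- R. Dudeja, S. Liu, J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081, 2024.
- Z. Fan, Y. Wu. The replica-symmetric free energy for Ising spin glasses with orthogonally invariant couplings. *Probab. Theory Relat. Fields*, 2024.
- A. Fletcher, S. Rangan, S. Sarkar, P. Schniter. Plug-in estimation in high-dimensional linear inverse problems: a rigorous analysis. arXiv:1806.10466, 2018.
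- Y. Fyodorov. Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Phys. Rev. Lett.*, 2004.
- E. Gasanov, A. Khaled, S. Horváth, P. Richtárik. FLIX: a simple and communication-efficient alternative to local methods in federated learning. *AISTATS*, 2022.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- H. Guo et al. Federated learning as variational inference: a scalable expectation propagation approach. *ICLR*, 2023.
- F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. *NeurIPS*, 2020.
- F. Hanzely, B. Zhao, M. Kolar. Personalized federated learning: a unified framework and universal optimization techniques. *TMLR*, 2023.
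- B. Huang, X. Li, Z. Song, X. Yang. FL-NTK: a neural tangent kernel-based framework for federated learning analysis. *ICML*, 2021.
- S. P. Karimireddy et al. SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*, 2020.
- J. Ma, L. Ping. Orthogonal AMP. *IEEE Access*, 2017.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- M. Opper, O. Winther. Expectation consistent approximate inference. *JMLR*, 2005.
- S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.
- M. Sellke. Optimizing mean field spin glasses with external field. *Electron. J. Probab.*, 2024.
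- C. Thrampoulidis, B. Hassibi. Isotropically random orthogonal matrices: performance of LASSO and minimum conic singular values. *ISIT*, 2015.
- C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
- Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, S. Stich. SCAFFOLD under Hessian similarity: sharp convergence rates. arXiv:2610.35663, 2026.
- J. Tropp. A comparison principle for functions of a uniformly random subspace. *Probab. Theory Relat. Fields*, 2012.
- M. Vilucchio et al. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv preprint, 2025.
- K. Yi, L. Condat, P. Richtárik. Explicit personalization and local training: double communication acceleration in federated learning. arXiv:2305.13170, 2023.

## Appendix A. Proof of Theorem 4

We use the Gaussian min–max theorem (Gordon, 1985, 1988; Thrampoulidis, Oymak and Hassibi, 2015) in the following form. Let $\Gamma\in\mathbb R^{k\times d}$, $\zeta\in\mathbb R^k$ and $G\in\mathbb R^d$ have independent $\mathcal N(0,1/d)$ entries. For every compact $T\subset\mathbb R^d\times\mathbb R^k\times\mathbb R$,

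$$\mathbb P\big(\exists(z,m,r)\in T:\|\Gamma z-m\|\le r\big)\le2\,\mathbb P\big(\exists(z,m,r)\in T:\big\|\|z\|\zeta-m\big\|\le r+\langle z,G\rangle\big).\tag{3}$$

This is the comparison for $\min_T\max_{\|e\|=1}\big(\langle e,\Gamma z-m\rangle-r\big)$, in the direction that requires no convexity.

Call $\theta$ *admissible* if the conclusion of Theorem 4 holds for it. The value 0 is admissible, and so is any value below an admissible one. We prove that there is an absolute constant $K_0$ such that, for all small $\varepsilon>0$,

$$\theta\in[0,1]\text{ admissible}\quad\Longrightarrow\quad\theta+(1-\theta)\varepsilon-K_0\varepsilon^{3/2}\text{ admissible}.\tag{4}$$

Iterating (4) from 0 gives admissible values that tend to $1-K_0\sqrt\varepsilon$. The theorem follows because $\varepsilon$ is arbitrary.

If $(0,0)\in\mathcal S$, there is nothing to prove. Otherwise we may normalize all pairs to unit length. Below, $K$ denotes an absolute constant that may change from line to line.

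**Step 1: split off a thin block.** Let $k=\lfloor\varepsilon d\rfloor$, and let $\Gamma_1,\Gamma_2$ be independent copies of $\Gamma$. Write $\Gamma_j=P_jA_j$ with $P_j=(\Gamma_j\Gamma_j^\top)^{1/2}$. The rows of $A_j$ form a uniform orthonormal $k$-frame. Let $\Pi_j$ be the projector onto $\ker A_j$.

Given these matrices, let $U'$ be a uniform isometry from $\ker A_1$ onto $\ker A_2$. Then $U=A_2^\top A_1+U'\Pi_1$ is Haar, and

$$y=Ux\iff A_1x=A_2y\ \text{ and }\ \Pi_2y=U'\Pi_1x.$$

Condition on $\Gamma_1,\Gamma_2$. Apply the admissibility of $\theta$ to $U'$ and the compact set
$$\{(\Pi_1x,\Pi_2y):(x,y)\in\mathcal S,\ A_1x=A_2y\},$$
using $\Pi_1g/\|\Pi_1g\|$ and $\Pi_2h/\|\Pi_2h\|$ as the uniform unit vectors.

Put $p=\langle x,g\rangle$ and $q=\langle y,h\rangle$. Up to the factor $C_\theta$ and an additive error $\delta_{d-k}$, it remains to bound the probability that some $(x,y)\in\mathcal S$ satisfies $A_1x=A_2y=:u$ and

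$$\frac{(p-\langle u,A_1g\rangle)^2}{1-\|A_1g\|^2}+\frac{(q-\langle u,A_2h\rangle)^2}{1-\|A_2h\|^2}\ge\theta(1-\|u\|^2).\tag{5}$$

Let $\xi_1=\Gamma_1g$ and $\xi_2=\Gamma_2h$. The extreme singular values of $\Gamma_j$ tend to $1\pm\sqrt\varepsilon$. So, with probability tending to one, $\|P_j-I\|\le2\sqrt\varepsilon$ and $\big|\|\xi_j\|^2-\varepsilon\big|\le\varepsilon^2$. On this event, $\|A_1g-\xi_1\|\le K\varepsilon$, $\|A_2h-\xi_2\|\le K\varepsilon$, and

$$\|\Gamma_1x-u\|\le2\sqrt\varepsilon\|u\|,\qquad\|\Gamma_2y-u\|\le2\sqrt\varepsilon\|u\|.\tag{6}$$

Set $\sigma=\varepsilon+\|u\|^2$. Expanding (5) and using $2\sqrt\varepsilon\|u\|\le\sigma$ gives

$$p^2+q^2\ge\theta-\theta\sigma+2\langle u,p\xi_1+q\xi_2\rangle-K\sqrt\varepsilon\,\sigma.\tag{7}$$

It therefore suffices to bound the probability that (6) and (7) hold for some $(x,y)\in\mathcal S$ and some $u$ with $\|u\|\le1$.

**Step 2: apply Gordon's inequality.** Condition on $g,h,\xi_1,\xi_2$, which makes (7) a deterministic constraint. We can write

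$$\Gamma_1x=p\xi_1+\Gamma_1'(x-pg),\qquad\Gamma_2y=q\xi_2+\Gamma_2'(y-qh),$$

where $\Gamma_1',\Gamma_2'$ are independent copies of $\Gamma$. Apply (3) to $\Gamma_1'$ and then to $\Gamma_2'$, each time conditionally on all other variables. At the cost of a factor 4, this replaces (6) by

$$\begin{aligned}\big\|p\xi_1+\sqrt{1-p^2}\,\zeta_1-u\big\|&\le2\sqrt\varepsilon\|u\|+\langle x-pg,G_1\rangle,\\ \big\|q\xi_2+\sqrt{1-q^2}\,\zeta_2-u\big\|&\le2\sqrt\varepsilon\|u\|+\langle y-qh,G_2\rangle,\end{aligned}\tag{8}$$

with new independent Gaussian vectors $\zeta_j,G_j$.

**Step 3: gain in correlation.** Let $g'$ be the normalized projection of $G_1$ onto $g^\perp$, and let $h'$ be that of $G_2$ onto $h^\perp$. Put $p'=\langle x,g'\rangle$ and $q'=\langle y,h'\rangle$.

With probability tending to one, $\|G_j\|\le1+\varepsilon^2$ and the Gram matrix of $\xi_1,\xi_2,\zeta_1,\zeta_2$ is within $\varepsilon^2$ of $\varepsilon I$. The left sides of (8) are then at most $K\sqrt\sigma$. Squaring and adding the resulting lower bounds on $|p'|$ and $|q'|$ gives

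$$p'^2+q'^2\ge2\sigma-2\langle u,p\xi_1+q\xi_2\rangle-2\langle u,v\rangle-K\sqrt\varepsilon\,\sigma,$$

where $v=\sqrt{1-p^2}\,\zeta_1+\sqrt{1-q^2}\,\zeta_2$. When we add (7), the terms in $\xi_1,\xi_2$ cancel:

$$Q:=p^2+p'^2+q^2+q'^2\ge\theta+(2-\theta)\sigma-2\langle u,v\rangle-K\sqrt\varepsilon\,\sigma.\tag{9}$$

Inequality (7) also gives $p^2+q^2\ge\theta-K\sigma$. Hence
$$\|v\|^2\le(2-\theta)\varepsilon+K\varepsilon\sigma.$$

In (9), use $2\langle u,v\rangle\le\beta\|u\|^2+\|v\|^2/\beta$ with $\beta=2-\theta-K_1\sqrt\varepsilon$. Take the absolute constant $K_1$ large, and $\varepsilon$ small enough that $\beta\ge1/2$. The total coefficient of $\|u\|^2$ is then nonnegative, and we obtain

$$Q\ge\theta+(2-\theta)\varepsilon-\varepsilon-K\varepsilon^{3/2}=\theta+(1-\theta)\varepsilon-K\varepsilon^{3/2}.$$

**Step 4: return to two random vectors.** Take a grid of angles with mesh $\varepsilon$. For some grid angles $\phi,\phi'$,

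$$\langle x,g\cos\phi+g'\sin\phi\rangle^2+\langle y,h\cos\phi'+h'\sin\phi'\rangle^2\ge Q-2\varepsilon^2.$$

For fixed $\phi,\phi'$, the two combinations are independent uniform unit vectors. A union bound over $O(\varepsilon^{-2})$ pairs of angles proves (4). The discarded events do not depend on $\mathcal S$, so the additive error is uniform in $\mathcal S$. ∎

## Appendix B. Proof of Theorem 1

Let $X=\mathrm{span}\{x_1^\star,\dots,x_n^\star\}$. We first record an observation. If $0\le S\le\mathrm{dist}(x,X)^2+\delta$, then shrinking the component of $x$ orthogonal to $X$ gives a point $\bar x$ with

$$\Big|\,\|\bar x-x_i^\star\|^2+S-\|x-x_i^\star\|^2\Big|\le\delta\quad\text{for all }i.\tag{10}$$

By Assumption 1, all minimizers of $\tilde f$ lie in a ball $\|x\|\le C$. Also, each $\psi_i$ is Lipschitz on bounded sets, uniformly in $d$.

Fix $\eta>0$, and let $\mathcal T$ be the compact set of tuples $(x,y_1,\dots,y_n)$ with

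$$\|x\|\le C,\qquad\|y_i\|=\|x-x_i^\star\|,\qquad\sum_i\psi_i(y_i)\le\mathcal P-\eta.$$

If $\min\tilde f\le\mathcal P-\eta$, some tuple in $\mathcal T$ satisfies $y_i=U_i^\top(x-x_i^\star)$ for all $i$. Apply Theorem 4 to each $U_i^\top$ in turn, conditionally on all other variables. This replaces the $n$ constraints by

$$\langle y_i,g_i\rangle^2+\langle x-x_i^\star,h_i\rangle^2\ge\theta\|y_i\|^2,\tag{11}$$

where the $g_i,h_i$ are independent uniform unit vectors. The cost is a factor $C_\theta^n$ and a vanishing additive error. We show that, for $\theta$ close to 1, the probability that a tuple in $\mathcal T$ satisfies (11) tends to zero.

For such a tuple, put $m_i=\langle y_i,g_i\rangle$ and $s_i=\|y_i\|^2-m_i^2$. Up to $o(1)$, the $h_i$ are orthonormal and orthogonal to $X$. Thus (11) and Bessel's inequality give

$$\sum_is_i\le\mathrm{dist}(x,X)^2+C(1-\theta)+o(1).$$

By (10), there is $\bar x$ such that the numbers $t_i=\|\bar x-x_i^\star\|^2+\sum_{j\ne i}s_j$ satisfy $|t_i-m_i^2|\le C(1-\theta)+o(1)$.

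Define
$$J_i(m,s;g)=\min\{\psi_i(mg+W):W\perp g,\ \|W\|^2=s\}.$$
For bounded $m$ and $s$, this function is Lipschitz in $(m,\sqrt s)$. It is also Lipschitz in $g$, because some rotation $O$ satisfies $Og=g'$ and $\|O-I\|=\|g-g'\|$.

By concentration on the sphere and a finite net, $J_i(m,s;g_i)$ is uniformly within $o(1)$ of its mean $\bar J_i(m,s)$. This mean is even in $m$. Therefore

$$\sum_i\psi_i(y_i)\ge\sum_i\bar J_i(\sqrt{t_i},s_i)-C\sqrt{1-\theta}-o(1).$$

Let $W_i$ be a measurable minimizer in $J_i(\sqrt{t_i},s_i;G/\|G\|)$. Then $(\bar x,W_1,\dots,W_n)$ is a policy of cost $\sum_i\bar J_i(\sqrt{t_i},s_i)+O(d^{-1/2})$. Hence

$$\sum_i\psi_i(y_i)\ge\mathcal P-C\sqrt{1-\theta}-o(1).$$

For $\theta$ close to 1, this contradicts membership in $\mathcal T$ with probability tending to one. ∎

## Appendix C. Analysis of Smoothflix

### C.1 Proof of Lemma 1

Since $\mathbb E\|Y_i\|^2=t_i+s_i$, quadratic growth bounds $t_i$, $s_i$ and $\bar x$ for policies of cost at most $\mathcal P+c_0$. Regularity then bounds the $a_i$ and the Lipschitz constants of the $F_i$.

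On a fixed probability space, policies form a Hilbert space. The derivative of the cost in $t_i$ is $a_i/2$. So its gradient in $\bar x$ is $\sum_ia_i(\bar x-x_i^\star)$, and its gradient in $W_i$ is

$$\nabla\psi_i(Y_i)-a_iZ_i+\omega_iW_i=\nabla\psi_i(Y_i)+\omega_iY_i-aZ_i.\tag{12}$$

The gradient is Lipschitz on bounded sets where all $t_i\ge c_0/2$, and hence on a ball of fixed radius around our policy. The cost is never below $\mathcal P$. A short gradient step therefore shows that the squared norm of the gradient is at most $C\eta$.

The map $\nabla\psi_i+\omega_i\,\mathrm{Id}$ is $c_0$-strongly monotone, so (12) gives part 1. Part 3 is the case $\eta=0$, noting that $a=\sum_i\omega_i/(n-1)>0$.

For part 2, pass to a subsequence along which the parameters converge. The maps $F_i$ depend continuously on the parameters and grow at most linearly. By part 1, $W_i$ converges in $L^2$ to $F_i(Z_i)$ evaluated at the limiting parameters. The limit is a policy of cost $\mathcal P$ with those parameters. ∎

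### C.2 Revealing the rotations one product at a time

Suppose that a bounded number of products with the $U_i$ and $U_i^\top$ have been computed adaptively. Let $V_i$ be the subspace on which $U_i^\top$ is known, and let $\hat V_i=U_i^\top V_i$. Given the past, the maps $U_i^\top:V_i^\perp\to\hat V_i^\perp$ are independent uniform isometries.

After orthogonalization, each new product reveals a pair of unit vectors $q\perp V_i$ and $\hat q=U_i^\top q$. There are two cases.

- For a product with $U_i^\top$, the vector $q$ is chosen and $\hat q$ is uniform in $\hat V_i^\perp$. We call the pair *incoming*.
- For a product with $U_i$, the vector $\hat q$ is chosen and $q$ is uniform in $V_i^\perp$. We call the pair *outgoing*.

If a product reveals nothing new, we reveal an arbitrary pair of the same type. We generate the uniform vector by projecting and normalizing a fresh independent copy of $G$. The known subspaces have bounded dimension, so the result is within $o(1)$ of that copy.

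We also use two consequences of the Gaussian Poincaré inequality. Let $\Phi$ be a $C$-Lipschitz vector function of boundedly many copies of $G$, with $\mathbb E\|\Phi\|^2\le C$.

- **(P1)** Each of $\|\Phi\|^2$, $\psi_i(\Phi)$ and the inner product of $\Phi$ with one of the copies is within $o(1)$ of its mean.
- **(P2)** The projection of $\Phi-\mathbb E\Phi$ onto a fixed subspace of bounded dimension is $o(1)$.

### C.3 Proof of Theorem 2

We have $e_i^1\le s_i=e_i^0$, and $\Theta_i$ is nondecreasing. Hence the sequences (1) are nonincreasing. Put

$$\sigma_{i,0}^2=t_i-\lambda_i^0=\|\bar x-x_i^\star\|^2,\qquad\sigma_{i,r}^2=\lambda_i^{r-1}-\lambda_i^r,\qquad F_i^r(z)=\mathbb EF_i\big(z+\sqrt{\lambda_i^r}\,G\big).$$

The algorithm can be written as

$$z_i^r=\bar x-x_i^\star+\sum_{j\ne i}w_j^r,\qquad w_i^{r+1}=U_iF_i^r(U_i^\top z_i^r).$$

We run it for one extra round. Let $G_i^r$ and $H_i^r$ be the fresh Gaussians of the incoming and outgoing products at iteration $r$. With one more independent copy $G_i'$, define

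$$Z_i^r=\sum_{m\le r}\sigma_{i,m}G_i^m,\qquad Z_i=Z_i^R+\sqrt{\lambda_i^R}\,G_i',\qquad W_i=F_i(Z_i).$$

Also set $W_i^0=0$ and $W_i^{r+1}=F_i^r(Z_i^r)=\mathbb E[W_i\mid G_i^0,\dots,G_i^r]$. By (1),

$$\mathbb E\|W_i-W_i^r\|^2=e_i^r,\qquad\mathbb E\|W_i^{r+1}-W_i^r\|^2=e_i^r-e_i^{r+1}.$$

The conditional mean of $G_i^m$ given $Z_i$ is a multiple of $Z_i$, and $\mathbb E\langle Z_i,W_i\rangle=0$. Therefore

$$\mathbb E\langle G_i^m,W_i\rangle=\mathbb E\langle G_i^m,W_i^r\rangle=0\quad\text{for all }m,r.\tag{13}$$

The same holds for $G_i'$.

**The iterates follow the policy.** We prove by induction on $r$ that

$$U_i^\top z_i^r=Z_i^r+o(1),\qquad w_i^{r+1}-w_i^r=\sqrt{e_i^r-e_i^{r+1}}\,H_i^r+o(1).\tag{14}$$

The first identity holds for $r=0$ because $\|z_i^0\|=\sigma_{i,0}$. For $r\ge1$, the induction hypothesis gives

$$z_i^r-z_i^{r-1}=\sum_{j\ne i}\sqrt{e_j^{r-1}-e_j^r}\,H_j^{r-1}+o(1).$$

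These Gaussians are independent of the current $V_i$. So the increment has norm $\sigma_{i,r}+o(1)$, and its projection onto $V_i$ is $o(1)$. Its image under $U_i^\top$ is $\sigma_{i,r}G_i^r+o(1)$, which proves the first identity.

By the Lipschitz property, $U_i^\top(w_i^{r+1}-w_i^r)=W_i^{r+1}-W_i^r+o(1)$. This vector has three properties.

- By (P1), its squared norm is $e_i^r-e_i^{r+1}+o(1)$.
- By (P1) and (13), its inner product with $G_i^r$ is $o(1)$.
- Its projection onto the subspace $\hat V_i$ known before iteration $r$ is $o(1)$. For $r=0$ this subspace is trivial. For $r\ge1$, apply (P2) conditionally on the past.

Multiplying by $U_i$ gives the second identity in (14).

**The objective value.** Since $x^R-x_i^\star=z_i^R+w_i^R$, (14) and (P1) give

$$\tilde f(x^R)=\sum_i\mathbb E\psi_i(Y_i^R)+o(1),\qquad Y_i^R:=Z_i^R+W_i^R.$$

At an optimal policy, (12) vanishes, so $\nabla\psi_i(Y_i)=a_iZ_i-\omega_iW_i$. By (13),

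$$\mathbb E\|Y_i-Y_i^R\|^2=\sum_je_j^R,\qquad\mathbb E\langle\nabla\psi_i(Y_i),Y_i-Y_i^R\rangle=a_i\sum_{j\ne i}e_j^R-\omega_ie_i^R.$$

The last expression sums to zero over $i$. Smoothness then yields

$$\tilde f(x^R)\le\mathcal P+\frac12\Big(\sum_i\alpha_i^2L_i\Big)\sum_je_j^R+o(1).\tag{15}$$

Concavity of the $\Theta_i$ gives $e^{r+1}\le Me^r$ entrywise. Let $V=\mathrm{diag}(v_i)$ and $E=\mathbf 1\mathbf 1^\top-I$, so that $M=VE$. The symmetric matrix $V^{1/2}EV^{1/2}$ has norm $\rho$, and

$$M^R=V^{1/2}\big(V^{1/2}EV^{1/2}\big)^{R-1}V^{1/2}E.$$

Hence $\sum_je_j^R\le C\rho^{R-1}$. Both claims follow from (15) and Theorem 1. ∎

## Appendix D. Proof of Theorem 3

**Step 1: a property of nearly optimal policies.** Fix an optimal scalar policy. Its index exceeds $\theta$, and $\Theta_i(\lambda)/\lambda\to v_i$ as $\lambda\to0$. So we can choose a small $\lambda_0>0$ and numbers $\beta_i\ge0$ with two properties:

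- the matrix $(\beta_i\mathbf 1\{i\ne j\})$ has spectral radius at least $\theta$;
- $\beta_i<\Theta_i(\lambda_0)/\lambda_0$ whenever $\beta_i>0$.

Let $p\ne0$ be a nonnegative leading eigenvector of this matrix. If $p_i>0$, then $\beta_i>0$ and hence $s_i>0$. After scaling $p$ down, concavity gives

$$\Theta_i(\lambda)\ge\beta_i\min\{\lambda,\lambda_0\},\qquad\beta_i\sum_{j\ne i}p_j\ge\theta p_i,\qquad\sum_jp_j\le\lambda_0,\qquad2p_i\le s_i.\tag{16}$$

With $p$ small enough, these inequalities persist in a neighborhood of the policy's parameters.

By Lemma 1, the optimal parameters form a compact set, and finitely many such neighborhoods cover it. By the same lemma, there is $\eta_1>0$ such that every policy of cost at most $\mathcal P+2\eta_1$ satisfies (16) for one of finitely many triples $(\lambda_0,\beta,p)$.

**Step 2: a good output defines a nearly optimal policy.** Fix $0<\eta\le\eta_1$, and work on the event $\tilde f(\hat x)\le\mathcal P+\eta$. On this event, $\hat x$ is bounded.

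Reveal the rotations as in Section C.2, and add the products $U_i^\top(\hat x-x_i^\star)$ as round $R+1$. Expand each result in the orthonormal vectors $\hat q$ of client $i$:

$$U_i^\top(\hat x-x_i^\star)=\hat Z_i+\hat W_i.$$

Here $\hat Z_i$ collects the incoming pairs and $\hat W_i$ the outgoing pairs.

Up to $o(1)$, the outgoing vectors $q$ of all clients are orthonormal and orthogonal to $X$. Hence
$$\sum_i\|\hat W_i\|^2\le\mathrm{dist}(\hat x,X)^2+o(1).$$
Choose $\bar x$ by (10), with $S=\sum_i\|\hat W_i\|^2$.

Write $\hat Z_i=\|\hat Z_i\|\hat g_i$, where $\hat g_i$ is a unit vector in the span of the incoming $\hat q$. Uniformly over such vectors, the empirical law of the coordinates of $\sqrt d\,\hat g_i$ tends to $\mathcal N(0,1)$ in quadratic Wasserstein distance. This follows from the law of large numbers and a finite net.

Take a uniformly random coordinate of $\sqrt d\,(\hat g_i,\hat W_i)$, and couple its first entry optimally with $N$. Remove from the second entry its component along $N$, which is $o(1)$ because $\hat W_i\perp\hat g_i$. Together with $\bar x$, this defines a scalar policy with

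$$s_i=\|\hat W_i\|^2+o(1),\qquad t_i=\|\hat Z_i\|^2+o(1),\qquad\text{cost}=\tilde f(\hat x)+o(1).$$

This policy satisfies (16). For its maps $F_i$, Lemma 1 gives

$$\|\hat W_i-F_i(\hat Z_i)\|\le C\sqrt\eta+o(1).\tag{17}$$

The constant $C$ does not depend on the protocol.

**Step 3: limited progress per round.** Let $u_i^r$ and $\Lambda_i^r$ be the squared norms of the parts of $\hat W_i$ and $\hat Z_i$ that come from rounds after $r$. Thus $u_i^0=\|\hat W_i\|^2$ and $u_i^R=0$. Let $V_i^r$ and $\hat V_i^r$ be the subspaces known after round $r$. Then

$$\Lambda_i^r+u_i^r=\mathrm{dist}(\hat x-x_i^\star,V_i^r)^2.$$

Consider the outgoing vectors of clients $j\ne i$ from round $r$ onward, and those of client $i$ after round $r$. Their fresh Gaussians are independent of $V_i^r$. By Bessel's inequality, the squared distance above is at least $\sum_{j\ne i}u_j^{r-1}+u_i^r-o(1)$. Hence

$$\Lambda_i^r\ge\sum_{j\ne i}u_j^{r-1}-o(1).\tag{18}$$

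We next claim that

$$\mathrm{dist}\big(F_i(\hat Z_i),\hat V_i^r\big)^2\ge\Theta_i\big(\min\{\Lambda_i^r,t_i\}\big)-o(1).\tag{19}$$

First fix the parameters of $F_i$ and the coefficients of $\hat Z_i$, and replace the incoming vectors by their fresh Gaussians. Subtract from $F_i(\hat Z_i)$ its conditional mean given the Gaussians of the first $r$ rounds. By (P1), the remainder has the squared norm stated in (19). By (P2), it is asymptotically orthogonal to the span of $\hat V_i^r$ and that conditional mean.

This proves (19) for fixed parameters and coefficients. Both sides are uniformly continuous in these finitely many bounded variables. A finite net therefore extends (19) to their actual, random values.

Since $\mathrm{dist}(\hat W_i,\hat V_i^r)^2=u_i^r$, combining (16)–(19) gives

$$\sqrt{u_i^r}\ge\Big(\beta_i\min\Big\{\sum_{j\ne i}u_j^{r-1},\lambda_0\Big\}\Big)^{1/2}-C\sqrt\eta-o(1).$$

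Let $m_r=\min\big\{1,\min_{i:p_i>0}\sqrt{u_i^r/p_i}\big\}$. With probability tending to one, (16) yields

$$m_0=1,\qquad m_r\ge\min\big\{1,\sqrt\theta\,m_{r-1}-C\sqrt\eta-o(1)\big\},\qquad m_R=0.$$

If $\theta>1$, this is impossible when $C\sqrt\eta<\sqrt\theta-1$. If $\theta<1$, it implies

$$0\ge\theta^{R/2}-\frac{C\sqrt\eta}{1-\sqrt\theta}-o(1).$$

In both cases, take $\eta=c\min\{1,\theta\}^R$ with $c$ small. The event $\tilde f(\hat x)\le\mathcal P+\eta$ then has vanishing probability. ∎

## Appendix E. Proofs of the corollaries

### E.1 Proof of Corollary 1

Dividing all losses by $\alpha^2$ changes neither regularity nor the index. So we work with the scalar losses $\psi_i(u)=\ell_i(\alpha u)/\alpha^2$ and with $\nu_i=\max\{0,-\inf\ell_i''\}$. As $\alpha\to0$, these losses converge locally uniformly to $k_iu^2/2$, where $k_i\ge\mu_i$.

Let $x^\circ=\sum_jk_jx_j^\star/\sum_jk_j$. The policy with $\bar x=x^\circ$ and $W_i=0$ shows that

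$$\mathcal P\le\frac12\sum_ik_i\|x^\circ-x_i^\star\|^2+o(1),$$

where $o(1)$ now refers to $\alpha\to0$.

Consider any policies of cost $\mathcal P+o(1)$. By quadratic growth, the $Y_i$ are bounded in $L^2$. Hence $\mathbb E[NY_i\mathbf 1\{|Y_i|>T\}]\to0$ uniformly as $T\to\infty$. Since $\mathbb E[NY_i]=\sqrt{t_i}$, the Cauchy–Schwarz inequality shows that $\mathbb E[Y_i^2\mathbf 1\{|Y_i|\le T\}]$ is at least $t_i$, up to an error that vanishes uniformly as $T\to\infty$.

Since $\psi_i\ge0$, the cost is therefore at least

$$\frac12\sum_ik_i\Big(\|\bar x-x_i^\star\|^2+\sum_{j\ne i}s_j\Big)-o(1).$$

It follows that $s_i\to0$ and $\bar x\to x^\circ$. Thus $t_i\to\|x^\circ-x_i^\star\|^2>0$ and $a_i\to k_i$. As $\sum_{j\ne i}k_j>\nu_i$, the rescaled problem is regular for all small $\alpha$, with a common $c_0$.

For an optimal policy,

$$F_i'(Z_i)=\frac{a_i-\psi_i''(Y_i)}{\omega_i+\psi_i''(Y_i)}.\tag{20}$$

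The denominator is bounded above and away from zero, and $\psi_i''(Y_i)=k_i+O(\alpha|Y_i|)$. Gaussian integration by parts turns $\mathbb E[NW_i]=0$ into $\mathbb EF_i'(Z_i)=0$. Therefore $a_i=k_i+O(\alpha)$. This gives $v_i=O(\alpha^2)$ and $\rho\le(n-1)\max_iv_i=O(\alpha^2)$. ∎

### E.2 Proof of Corollary 2

Here all limits are taken as $n\to\infty$, uniformly in $i$. Use $\alpha x$ as the variable, which changes neither regularity nor the index. The losses become $\ell_i$ and the centers become $c_i=\alpha x_i^\star$. Put

$$A=2\sqrt n,\qquad b=\|c_i\|^2=\log n+\tau,\qquad B=Ae^{-b/2}=2e^{-\tau/2}.$$

The simplex satisfies $\sum_ic_i=0$ and $\sum_i\langle x,c_i\rangle^2\le2b\|x\|^2$. With $S=\sum_is_i$ and $u=\|\bar x\|^2+S$, the cost of a policy is

$$\frac n2(b+u)+A\sum_i(1-\mathbb E\cos Y_i).$$

**Regularity.** The cosine and the function $r\mapsto e^{-r^2/2}$ are 1-Lipschitz, and $t_i\ge\big(\sqrt b-\langle\bar x,c_i\rangle/\sqrt b\big)^2$. Hence

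$$\mathbb E\cos Y_i\le e^{-t_i/2}+\sqrt{s_i}\le e^{-b/2}+\frac{|\langle\bar x,c_i\rangle|}{\sqrt b}+\sqrt{s_i}.$$

Compare a policy of cost at most $\mathcal P+1$ with the policy $\bar x=0$, $W_i=0$. This gives
$$\frac{nu}2\le A\big(\sqrt{2n}\,\|\bar x\|+\sqrt{nS}\big)+1,$$
so $u=O(1)$. Consequently,

$$t_i=b+u-s_i-2\langle\bar x,c_i\rangle=b+O(\sqrt b),\qquad Ae^{-t_i/2}=Be^{-u/2}\,e^{s_i/2+\langle\bar x,c_i\rangle}.$$

The last exponent is $O(\sqrt b)$, and its average absolute value over $i$ is $O(\sqrt{b/n})$. So the last factor is $n^{o(1)}$ and its average tends to 1.

Moreover,

$$a_i=1+\frac{A\,\mathbb E[N\sin Y_i]}{\sqrt{t_i}}=1+Ae^{-t_i/2}+O\big(A\sqrt{s_i/b}\big).\tag{21}$$

The error terms sum to $O(n/\sqrt b)=o(n)$, and each $a_i$ is $O(\sqrt n)$. Therefore

$$\omega_i=n\big(1+Be^{-u/2}+o(1)\big).$$

We may take $\nu_i=A=o(n)$, so the problem is regular for large $n$.

**The index.** At an optimal policy, (12) gives

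$$(1+\omega_i)W_i=-A\big(\sin Y_i-\mathbb E[N\sin Y_i]\,N\big).$$

Thus $s_i=O(1/n)$, and (21) gives $|a_i|\le n^{o(1)}$. By Lemma 1,
$$\|\bar x\|^2\le\frac{2b}{a^2}\sum_ia_i^2\to0,$$
so $u=S+o(1)$.

Since $s_i\to0$ and $t_i\to\infty$, both $\mathbb E\sin^2Y_i$ and $\mathbb E\cos^2Y_i$ tend to $1/2$, while $\mathbb E[N\sin Y_i]\to0$. The formula for $W_i$ and (20) now show that both $s_i$ and $v_i$ equal

$$\frac{A^2}{2\omega_i^2}\,(1+o(1))=\frac{2+o(1)}{n\,(1+Be^{-S/2})^2}.$$

Every row sum of $M$ is therefore $S+o(1)$. Hence

$$\rho=S+o(1),\qquad S=\frac{2}{(1+Be^{-S/2})^2}+o(1).$$

The limiting equation is equivalent to (2). The right side of (2) has derivative
$$-1+\frac1{\rho\,(1-\sqrt{\rho/2})},$$
which is positive on $(0,2)$ because $\rho(1-\sqrt{\rho/2})\le8/27$. It therefore increases continuously from $-\infty$ to $+\infty$, and the root is unique. Setting $\rho=1$ gives $\tau_c$. ∎
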